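# Rigidity of the Solodov–Svaiter half-spaces on a Hadamard space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Solodov–Svaiter type proximal point algorithm on a Hadamard space is built from half-spaces defined by angles. We prove that a surjection between Hadamard spaces which preserves these half-spaces multiplies distances by a constant on every convex subset without cut points. We also classify the Hadamard spaces whose half-spaces are induced by an inner product through a continuous mapping into a Hilbert space. The geodesically complete ones are exactly the $\mathbb R$-trees, the Hilbert spaces and the real hyperbolic spaces.

2020 *Mathematics subject classification.* 53C23, 53C24, 52A41

*Key words and phrases.* Hadamard space, half-space, metric projection, rigidity, inner product.

## 1 Introduction

This paper concerns the subsets
$$H(x,y)=\{z\in X\mid g_x(\log_x y,\log_x z)\le 0\}$$
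of a Hadamard space $X$, which we call *half-spaces*. For $x\ne y$, the set $H(x,y)$ consists of $x$ and the points $z$ such that the angle at $x$ between $y$ and $z$ is at least $\pi/2$.

Solodov and Svaiter [13] made the proximal point algorithm on a Hilbert space strongly convergent by projecting onto the intersection of two half-spaces. The sets above carry their method over to Hadamard spaces:

**Theorem 1.1** (Sudo [15]). *Let $X$ be a Hadamard space whose half-spaces are convex, let $f$ be a proper lower semicontinuous convex function on $X$ having a minimiser, and let $\inf_n r_n>0$. Starting from $x_1=u$, let $y_n$ minimise $f+d(x_n,\cdot)^2/(2r_n)$, and let $x_{n+1}$ be the point of $H(y_n,x_n)\cap H(x_n,u)$ nearest to $u$. Then $\{x_n\}$ converges to the minimiser of $f$ nearest to $u$.*

The function $g_x$ is introduced in [15] because $X$ has no inner product. However, a half-space records only the sign of $g_x$. How much of the metric do these signs retain? And can the same signs come from a genuine inner product?

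We answer the first question in Theorem 3.3. Call a maximal convex subset with more than one point and no cut point a *block*. A surjection between Hadamard spaces preserves half-spaces if and only if it maps segments onto segments and multiplies distances by a constant on each block. Hence the half-spaces determine the metric up to one constant factor exactly when there is no cut point. We assume neither continuity of the mapping nor local compactness, geodesic completeness or convexity of half-spaces.

We answer the second question in Theorem 4.3. The half-spaces are induced by a continuous mapping into a Hilbert space if and only if every block is a convex subset of a Hilbert or real hyperbolic space and has no obtuse angle at a cut point of $X$. The hyperbolic case shows that surjectivity cannot be dropped from Theorem 3.3. Moreover, a Hadamard surface of nonconstant curvature has convex half-spaces but no such mapping, so Theorem 1.1 does reach beyond inner products.

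The smooth ancestor of Theorem 3.3 is Weyl's theorem [16]: on a connected manifold of dimension at least two, Riemannian metrics with the same angles and the same unparametrised geodesics are proportional. For singular spaces, the closest results we know concern affine mappings [2, 10]. There, linear parametrisation of geodesics is preserved by hypothesis, whereas here this is a conclusion on each block.

Regarding Theorem 4.3, Kristály, Li, López-Acedo and Nicolae [9] showed that a Hadamard manifold is flat if the functions $g_x(\log_x y,\log_x\cdot)$ are affine. Su, Sun and Wang [14] characterised curvature $\kappa$ by the Pythagorean theorem of the model plane, with $\kappa$ and the formula given in advance. Pythagorean theorems for smooth divergences of constant curvature appear in Wong [17]. We allow an arbitrary continuous function of two points on a singular space, and we derive the formula. The kernel $\log\cosh d$ that results is due to Faraut and Harzallah [7].

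## 2 Preliminaries

Let $X$ be a Hadamard space. We write $[x,y]$ for the segment from $x$ to $y$, $\gamma_{xy}$ for its unit speed parametrisation, $B(p,r)$ for an open ball, and $P_C$ for the metric projection onto a closed convex set $C$. With $A_x$ the Alexandrov angle, we abbreviate
$$g_x(y,z)=g_x(\log_x y,\log_x z)=d(x,y)\,d(x,z)\cos A_x(y,z).$$
Thus $H(x,x)=X$, and $z\in H(x,y)$ if and only if $y\in H(x,z)$.

The following facts can be found in [1, 4]. The angle $A_x$ is a continuous pseudometric on $X\setminus\{x\}$. Metric projections are nonexpansive, and local geodesics are geodesics. For $y,z\ne x$, the function $d(z,\gamma_{xy}(\cdot))$ is convex, with right derivative $-\cos A_x(y,z)$ at $0$ (the first variation formula). Consequently,
$$m=P_{[a,b]}z\iff m\in[a,b]\text{ and }a,b\in H(m,z).\tag{2.1}$$
In particular, $z\in H(x,y)$ if and only if $P_{[x,y]}z=x$. Any four points satisfy
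$$d(x,z)^2+d(y,w)^2\le d(x,y)^2+d(y,z)^2+d(z,w)^2+d(w,x)^2.\tag{2.2}$$

**Theorem 2.1** (Chaipunya–Kohsaka–Kumam [5], Kimura–Sudo [8]). *For $x,y,z\in X$,*
$$2g_x(y,z)\ge d(x,y)^2+d(x,z)^2-d(y,z)^2.$$

A point $q$ of a convex set $C$ is a *cut point* of $C$ if $C\setminus\{q\}$ is disconnected. Since balls are convex, each component $U$ of $C\setminus\{q\}$ is open in $C$ and connected by polygonal paths, and $U\cup\{q\}$ is convex and closed in $C$. Blocks are the pieces of a tree-graded structure in the sense of [6]. We record the standard properties that we need.

**Lemma 2.2.**

1. *Blocks are closed, and distinct blocks share at most one point. Every convex set with more than one point and no cut point lies in a block.*
2. *Suppose that $[x,y]\cap[x,z]=\{x\}$ and $x\notin[y,z]$. Then some block contains $x$, a point $y'\in[x,y]\cap[y,z]$ and a point $z'\in[x,z]\cap[y,z]$.*
3. *Let $B$ be a block. If $P_Bx\ne P_By$, then $[x,y]\cap B=[P_Bx,P_By]$, traversed in this order. Otherwise $[x,y]\cap B$ has at most one point. If $x\notin B$, then $P_Bx$ is a cut point of $X$.*

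*Proof.* Suppose that $S$ has more than one point and that $S\setminus\{q\}$ is connected for every $q$. Then its closed convex hull $C$ has no cut point. Indeed, $S\setminus\{q\}$ lies in one component $U$ of $C\setminus\{q\}$, which forces $C=U\cup\{q\}$.

Applying this to the union of all convex sets without cut points that contain two given points, we obtain (1). For (2), let $y'$ and $z'$ be the first points of $[x,y]$ and $[x,z]$ in $[y,z]$, and apply it to the simple closed curve $[x,y']\cup[y',z']\cup[z',x]$.

For (3), we first note that $P_Bx\in[x,b]$ for every $b\in B$. Otherwise (2) and (1) would put an initial part of $[P_Bx,x]$ in $B$. Hence, if $P_Bx\ne P_By$, the polygonal path through $x,P_Bx,P_By,y$ is a local geodesic, and so it is $[x,y]$. Conversely, if $[x,y]\cap B=[u,v]$ with $u$ preceding $v\neq u$, then $P_Bx\in[x,u]\cap B=\{u\}$, and likewise $P_By=v$. Finally, $P_B$ is therefore constant on any polygonal path that starts at $x\notin B$ and avoids $P_Bx$. Such a path cannot reach $B$. □

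For $\kappa\le0$, let $M_\kappa$ denote a real Hilbert space if $\kappa=0$, and a real hyperbolic space of curvature $\kappa$ otherwise. The dimension is arbitrary. Put
$$\ell_0(r)=r^2,\qquad \ell_{-k^2}(r)=\frac{2}{k^2}\log\cosh kr\le r^2 .$$
By the law of cosines, points of $M_\kappa$ satisfy
$$\operatorname{sgn}\big(\ell_\kappa(d(x,y))+\ell_\kappa(d(x,z))-\ell_\kappa(d(y,z))\big)=\operatorname{sgn}g_x(y,z).\tag{2.3}$$

**Theorem 2.3** ([4, Proposition II.4.9], Petrunin [12]). *Let $C$ be a geodesic space, not necessarily complete, and let $\kappa\le 0$.*

1. *If $C$ is locally CAT($\kappa$), and its geodesics are unique and depend continuously on their endpoints, then $C$ is CAT($\kappa$).*
2. *If the four-point comparison for curvature at least $\kappa$ holds in a neighbourhood of each point of $C$, then the completion of $C$ is an Alexandrov space of curvature at least $\kappa$.*

We call a convex set $C\subset X$ *$\kappa$-flat* if, for all $x,y,z\in C$ and $m\in[y,z]$, the distance $d(x,m)$ equals the corresponding distance in a comparison triangle in $M_\kappa$. The first assertion below is classical distance geometry.

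**Lemma 2.4.** *A $\kappa$-flat set is isometric to a convex subset of some $M_\kappa$. If each point of a convex set $C$ has a $\kappa$-flat neighbourhood in $C$, then $C$ is $\kappa$-flat.*

*Proof.* Let $C$ be $\kappa$-flat and fix $o\in C$. After rescaling, $\kappa=0$ or $\kappa=-1$. In these two cases, put respectively
$$K(x,y)=\tfrac12\big(d(o,x)^2+d(o,y)^2-d(x,y)^2\big),\qquad K(x,y)=\cosh d(o,x)\cosh d(o,y)-\cosh d(x,y).$$
By $\kappa$-flatness, a nonnegative combination of $K(x,\cdot)$ and $K(y,\cdot)$ is a nonnegative multiple of $K(m,\cdot)$ for some $m\in[x,y]$. Thus any finite real combination $\sum c_iK(x_i,\cdot)$ has the form $\mu K(u,\cdot)-\nu K(v,\cdot)$, and
$$\sum c_ic_jK(x_i,x_j)=\mu^2K(u,u)-2\mu\nu K(u,v)+\nu^2K(v,v).$$
This is nonnegative, since the triangle inequality for $o,u,v$ gives $K(u,v)^2\le K(u,u)K(v,v)$. Hence $K(x,y)=\langle\xi_x,\xi_y\rangle$ for vectors in a Hilbert space. The required isometry is $x\mapsto\xi_x$ if $\kappa=0$, and $x\mapsto(\cosh d(o,x),\xi_x)$ into the hyperboloid if $\kappa=-1$.

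For the second assertion, the first shows that both parts of Theorem 2.3 apply. They give the two opposite inequalities for $d(x,m)$. □

## 3 Mappings preserving half-spaces

In this section, we recover the metric from the half-spaces. The first step shows that a function which is monotone with respect to half-spaces is constant along suitable paths in spheres.

**Lemma 3.1.** *Let $p\in X$, and let $\varphi\colon X\to\mathbb R$ be continuous on every segment. Suppose that $\varphi(x)\le\varphi(z)$ whenever $z\in H(x,p)$. If $u$ and $v$ are joined by a polygonal path at distance at least $r>0$ from $p$, then*
$$\varphi(\gamma_{pu}(r))=\varphi(\gamma_{pv}(r)).$$

*Proof.* We may assume that the path is $[u,v]$. Fix $s\in\,]0,r[$ and put $L=r-s$. Let $w,w'\in[u,v]$ satisfy $d(w,w')=\eta\le L/2$. Projection onto a closed ball is nonexpansive, so $d(\gamma_{pw}(t),\gamma_{pw'}(t))\le\eta$ for $t\le r$.

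For $t\in[0,s]$, put $x=\gamma_{pw}(t)$ and $y=P_{[p,w']}x$. Since the projection fixes $p$, we have $y=\gamma_{pw'}(t-b)$ with $b\ge0$. By (2.1), $x\in H(y,p)$, and hence $\varphi(y)\le\varphi(x)$.

To estimate $b$, let $x_+=\gamma_{pw}(t+L)$ and $y_+=\gamma_{pw'}(t-b+L)$. The triangle inequality, (2.1) and Theorem 2.1 give
$$d(x_+,y)\ge L+b,\qquad d(x_+,y_+)\le\eta+b,\qquad d(x,y_+)^2\ge d(x,y)^2+L^2.$$
Then (2.2), applied to $x,x_+,y_+,y$, yields $(L+b)^2\le L^2+(\eta+b)^2$. Therefore $b\le\eta^2/L$.

Now divide $[u,v]$ into $N$ equal parts, with $N$ large. Starting from $\gamma_{pu}(s)$, project successively onto the segments joining $p$ to the division points. We arrive at a point $\gamma_{pv}(s_N)$ with
$$\varphi(\gamma_{pv}(s_N))\le\varphi(\gamma_{pu}(s)),\qquad 0\le s-s_N\le\frac{d(u,v)^2}{NL}.$$
Let $N\to\infty$ and then $s\to r$. This gives one inequality, and symmetry gives the other. □

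A *monotone kernel* is a symmetric function $\rho\colon X\times X\to\mathbb R$, vanishing on the diagonal, such that for every $p$ the function $\varphi=\rho(p,\cdot)$ satisfies the hypotheses of Lemma 3.1. A point is *inner* if it lies on a segment without being one of its endpoints. If $X$ has more than one point, the inner points form a dense convex set.

**Theorem 3.2.** *Suppose that $X$ has more than one point and no cut point, and let $\rho$ be a monotone kernel. Then there is a function $h\colon[0,\infty[\,\to\mathbb R$ with the following property. For every inner point $p$ and every finite set $S\ni p$, there is $\delta>0$ such that*
$$\rho(y,z)=h(d(y,z))\qquad\text{for all }y,z\in\operatorname{conv}S\cap B(p,\delta).$$

*Proof.* Let $p\in[a,b]\setminus\{a,b\}$. Choose a polygonal path $\Omega$ in $X\setminus\{p\}$ through $a$, $b$ and all points of $S\setminus\{p\}$. Then $C=\operatorname{conv}\Omega$ contains $\operatorname{conv}S$. Put $d(p,\Omega)=3\varepsilon$. For $z\in X$ and $0\le r\le d(z,\Omega)$, Lemma 3.1 shows that
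$$h_z(r)=\rho(z,\gamma_{zw}(r))$$
does not depend on $w\in\Omega$.

Fix $z$. Every $y\in C$ is joined to $\Omega$ by a polygonal path on which $d(z,\cdot)\ge d(z,y)$. Indeed, $C$ is obtained from $\Omega$ by repeatedly adding segments, and from any point of a segment the convex function $d(z,\cdot)$ is nondecreasing towards at least one endpoint. By Lemma 3.1, it follows that $\rho(z,y)=h_z(d(z,y))$ whenever $y\in C$ and $d(z,y)\le d(z,\Omega)$.

Let $V$ be the set of points of $C$ at distance at most $2\varepsilon$ from $p$. Since $\rho$ is symmetric,
$$h_y(r)=\rho(y,z)=h_z(r)\qquad\text{if }y,z\in V\text{ and }d(y,z)=r\le\varepsilon.\tag{3.1}$$

We claim that $h_z(r)=h_p(r)$ for $z\in C\cap B(p,\varepsilon)$ and $0<r\le\varepsilon$. Moving along $[z,p]$ in steps of length $r$ and using (3.1), we may assume $d(z,p)\le r$. As $d(z,a)\ge r$, there is $y\in[p,a]$ with $d(z,y)=r$. Then $d(p,y)\le2r$, so $y\in V$.

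The continuous function $w\mapsto d(y,\gamma_{pw}(r))$ on $\Omega$ equals $|r-d(p,y)|\le r$ at $a$, and $r+d(p,y)\ge r$ at $b$. Hence some $q=\gamma_{pw}(r)\in V$ satisfies $d(q,y)=d(q,p)=r$. Three applications of (3.1) give
$$h_z(r)=h_y(r)=h_q(r)=h_p(r).$$
This proves the claim, and so $\rho=h_p\circ d$ on $C\cap B(p,\varepsilon/2)$.

By Lemma 3.1, the germ at $0$ of $r\mapsto\rho(p,\gamma_{pw}(r))$ is the same for all $w\ne p$. Thus the germ of $h_p$ depends only on $p$. Let $p$ and $p'$ be inner points. Applying the preceding conclusion at each $q\in[p,p']$, with $S=\{p,p',q\}$, we see that the germ is locally constant along $[p,p']$. It is therefore the same at all inner points, and we take $h$ to represent it. □

We can now answer the first question.

**Theorem 3.3.** *For a surjection $F\colon X\to Y$ between Hadamard spaces, the following are equivalent:*

- (a) *$F(H(x,y))\subset H(Fx,Fy)$ for all $x,y\in X$;*
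- (b) *$F(P_{[x,y]}z)=P_{[Fx,Fy]}Fz$ for all $x,y,z\in X$;*
- (c) *$F([x,y])=[Fx,Fy]$ for all $x,y\in X$, and each block $B$ of $X$ has a constant $\lambda_B\ge0$ such that $d(Fx,Fy)=\lambda_Bd(x,y)$ for $x,y\in B$.*

*Proof.* We first show that, in any Hadamard space,
$$m\in[a,b]\iff H(m,a)\cup H(m,b)\text{ is the whole space}.\tag{3.2}$$
The forward implication follows from the triangle inequality for angles. If $m\notin[a,b]$, put $y=P_{[a,b]}m$. By (2.1) and two applications of Theorem 2.1,
$$2g_m(a,y)\ge d(m,a)^2+d(m,y)^2-d(a,y)^2\ge2d(m,y)^2>0.$$
Likewise $g_m(b,y)>0$, so $y$ lies in neither half-space.

Assume (a). By surjectivity and (3.2), $F([x,y])\subset[Fx,Fy]$. Then (2.1) gives (b).

Assume (b). Then (a) holds by (2.1), and
$$F([x,y])=F(P_{[x,y]}X)=P_{[Fx,Fy]}Y=[Fx,Fy].$$
The same holds for subsegments, so $F$ maps each segment monotonically onto a segment. In particular, $F$ is continuous on segments. By (a) and Theorem 2.1, $\rho(x,y)=d(Fx,Fy)$ is a monotone kernel.

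Apply Theorem 3.2 to a block $B$. Since $\rho$ is nonnegative and additive along segments, $h$ is nonnegative and additive near $0$. Hence $h(r)=\lambda_Br$ for small $r$. For $x,y\in B$, the continuous function $\rho(x,\gamma_{xy}(\cdot))$ therefore has derivative $\lambda_B$ at every interior point of its domain. This proves (c).

Finally, assume (c), and let $z\in H(x,y)$. We may suppose that $Fy$ and $Fz$ differ from $Fx$. Then $A_x(y,z)\ge\pi/2$, and so $[x,y]\cap[x,z]=\{x\}$. If $x\in[y,z]$, then $Fx\in[Fy,Fz]$ and we are done. Otherwise, take a block $B$ and points $y',z'$ as in Lemma 2.2(2). If $\lambda_B=0$, then again $Fx=Fy'\in[Fy,Fz]$. If $\lambda_B>0$, then
$$A_{Fx}(Fy,Fz)=A_{Fx}(Fy',Fz')=A_x(y',z')\ge\pi/2.$$
In each case $Fz\in H(Fx,Fy)$. □

**Corollary 3.4.** *A Hadamard space $(X,d)$ has no cut point if and only if every Hadamard metric on $X$ giving the same sets $H(x,y)$ is a constant multiple of $d$.*

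*Proof.* If there is no cut point, apply Theorem 3.3 to the identity. If $q$ is a cut point, let $U$ be a component of $X\setminus\{q\}$. Double the metric on $U\cup\{q\}$ and glue this set back to $X\setminus U$ at $q$. The result is a Hadamard space [4, Theorem II.11.1], and the identity satisfies (c) in both directions. □

In the presence of a flat piece, continuity can replace surjectivity.

**Theorem 3.5.** *Suppose that $X$ has no cut point and contains an isometric copy of a Euclidean disc. Then every continuous mapping $F$ from $X$ into a Hadamard space which satisfies (a) multiplies all distances by one constant $\lambda\ge0$.*

*Proof.* Again $d(Fx,Fy)$ is a monotone kernel. Let $h$ be given by Theorem 3.2, and consider a small rectangle with sides $s,t$ near the centre of the disc. For the images of its vertices, (a) and Theorem 2.1 give
$$h\big(\sqrt{s^2+t^2}\big)^2\ge h(s)^2+h(t)^2,$$
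and (2.2) gives the reverse inequality. Thus $u\mapsto h(\sqrt u)^2$ is additive and nonnegative near $0$, so $h(r)=\lambda r$ for small $r$. Each $F\circ\gamma_{xy}$ is therefore a local geodesic of speed $\lambda$ on the interior of its domain. By continuity, it is a geodesic of speed $\lambda$. □

## 4 Half-spaces induced by an inner product

We turn to the second question. For a continuous symmetric function $\rho$ on $X\times X$ vanishing on the diagonal, put
$$G_x(y,z)=\rho(x,y)+\rho(x,z)-\rho(y,z).$$
For $\rho=d^2$, this is twice the quasilinearisation of Berg and Nikolaev [3]. We call $\rho$ a *Pythagorean kernel* if, for all $x,y,z$,
$$G_x(y,z)\le0\iff g_x(y,z)\le0 .$$
Taking $y=z$ shows that such a kernel is positive off the diagonal. It is therefore a monotone kernel. Moreover,
$$\rho(z,y)=\rho(z,m)+\rho(m,y)\qquad\text{if }y\in[a,b]\text{ and }m=P_{[a,b]}z\notin\{a,b\}.\tag{4.1}$$
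Indeed, $G_m(y,z)\le0$ by (2.1). If $x\in[a,b]$ lies on the other side of $m$ from $y$, then $P_{[x,y]}z=m\ne x$, so $G_x(y,z)>0$. Letting $x\to m$ gives (4.1).

We first identify the kernel at small distances.

**Lemma 4.1.** *Suppose that $X$ has more than one point and no cut point, and let $\rho$ be a Pythagorean kernel. Then the function $h$ of Theorem 3.2 equals $\lambda\ell_\kappa$ near $0$, for some $\lambda>0$ and $\kappa\le0$.*

*Proof.* Let $p\in[a,b]\setminus\{a,b\}$, and join $a$ to $b$ by a polygonal path $\Omega$ avoiding $p$. Apply Theorem 3.2 to the set consisting of $p$ and the vertices of $\Omega$, taking $\delta\le d(p,\Omega)$. Put $R=\delta/2$ and $\alpha=\gamma_{pb}$. On $[0,\delta[$, the function $h=\rho(p,\alpha(\cdot))$ is continuous and strictly increasing.

By continuity of the angle, each $\theta\in[0,\pi]$ equals $A_p(b,w)$ for some $w\in\Omega$. For such a point $w$, write $\beta=\gamma_{pw}$ and $D(s,t)=d(\alpha(s),\beta(t))$.

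*Step 1: regularity.* Take $\theta=\pi/2$. Then $A_p(a,w)\ge\pi/2$, so $P_{[a,b]}\beta(t)=p$. By (4.1),
$$h(D(s,t))=h(s)+h(t)\qquad(0\le s,t<R).\tag{4.2}$$
Given $0<s<r<R$, choose $t$ with $h(t)=h(r)-h(s)$. The function $f=D(\cdot,t)$ is convex, $1$-Lipschitz and strictly increasing, and $f(s)=r$. Hence $0<f'_-(s)\le f'_+(s)\le1$. By (4.2), $h$ has a finite one-sided derivative at $s$ if and only if it has one on the same side at $r$, and then
$$h'_\pm(s)=h'_\pm(r)f'_\pm(s).$$

Since $h$ is differentiable almost everywhere, both one-sided derivatives exist throughout $]0,R[$. Neither vanishes anywhere, since it would then vanish everywhere and $h$ would be constant. The ratio $h'_-/h'_+$ is nondecreasing and equals $1$ almost everywhere, hence everywhere. Thus $T=h'$ exists and is positive and nondecreasing. Being a monotone derivative, it is continuous.

For fixed $t\in\,]0,R[$, the first variation formula shows that $T(s)/T(D(s,t))=\partial_sD(s,t)$ tends to $0$ as $s\to0$. Hence $T(0+)=0$. We extend $h$ to an even function and $T$ to a continuous odd function.

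Suppose that $T(s)=T(r)$ with $0<s<r<R$. Then $f'(s)=1$, so by convexity $f(s')=s'+r-s$ for $s'\ge s$. It follows that $T(s')=T(s'+r-s)$ whenever $s\le s'<R-(r-s)$, and so $T$ is constant on $[s,R[$. Choose $\varepsilon\in\,]0,R/2[$ with $T(\varepsilon)<T(R/2)$. Then $T$ is strictly increasing on $[0,\varepsilon]$.

*Step 2: a functional equation.* Now take $c=\cos\theta\in\,]0,1[$. For $s\in\,]0,\varepsilon[$, we have $P_{[p,w]}\alpha(s)=\beta(s_c)$ with $0<s_c\le s$. Applying (4.1) with $y=\beta(t)$ and with $y=p$, we get
$$h(D(s,t))=h(s)-h(s_c)+h(t-s_c).$$
Differentiation at $t=0$ gives $T(s_c)=cT(s)$. This determines $s_c$, so the same function appears when $\alpha$ and $\beta$ are exchanged. For $s,t\in\,]0,\varepsilon[$, we therefore have
$$h(s)-h(s_c)+h(t-s_c)=h(t)-h(t_c)+h(s-t_c).$$
Put $E(s,t)=T(s)+T(t-s)$, which is positive because $T$ is odd and strictly increasing. Subtracting $h(t-s)$ from both sides, we obtain
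$$\int_{s_c}^sE(r,t)\,dr=\int_{t_c}^tE(r,s)\,dr .$$
As $c\to1$, it follows that $(t-t_c)/(s-s_c)\to E(s,t)/E(t,s)$. We also have
$$\frac{T(s)-T(s_c)}{T(s)}=1-c=\frac{T(t)-T(t_c)}{T(t)}.$$
Hence, if $T$ is differentiable at $t$, then at every $s\in\,]0,\varepsilon[$ it has the left derivative
$$T'_-(s)=\frac{T(s)E(s,t)}{T(t)E(t,s)}\,T'(t).\tag{4.3}$$
Such a point $t$ exists because $T$ is monotone. The right side of (4.3) is continuous in $s$. Thus $T$ is $C^1$ on $]0,\varepsilon[$, and (4.3) holds for all $s$ and $t$. It shows that $T'>0$, since $T$ is not constant. Using (4.3) with $t\ne s$, we also see that $T$ is $C^2$ on $]0,\varepsilon[$.

*Step 3: solution.* With $V=T/T'$ and $W=T^2/T'$, equation (4.3) becomes
$$W(t)-W(s)=(V(s)+V(t))\,T(t-s).$$
Divide by $t-s$ and let $t\to s$. We find that $\mu=T'(0)$ exists and $W'=2\mu V$. This says that $TT''=2T'(T'-\mu)$, that is, $(T'-\mu)/T^2$ is a constant $\nu$. Hence
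$$T'=\mu+\nu T^2,\qquad T(0)=0.$$
Since $T$ is increasing and not identically zero, $\mu>0$. Put $\kappa=\mu\nu$.

If $\kappa=k^2>0$, then $h(r)=-(\mu/k^2)\log\cos kr$, so $u\mapsto h(\sqrt u)$ is strictly convex. Then (4.2) gives $D(s,t)^2<s^2+t^2$ for small $s,t>0$, contrary to Theorem 2.1. Therefore $\kappa\le0$, and $h=(\mu/2)\ell_\kappa$ near $0$. □

Next we pass from small distances to the whole space. The first step of the proof is a variant of the rigidity statement in [14].

**Lemma 4.2.** *Under the assumptions of Lemma 4.1, $X$ is isometric to a convex subset of some $M_\kappa$, and $\rho=\lambda\ell_\kappa\circ d$ on $X\times X$.*

*Proof.* We first show that a convex set $U$ on which $\rho=\lambda\ell_\kappa\circ d$ is $\kappa$-flat. Let $x,y,z\in U$ be distinct, with $[y,z]$ a longest side of their triangle. By Theorem 2.1, the angles at $y$ and $z$ are acute, so $P_{[y,z]}x\notin\{y,z\}$. Then (4.1) is the Pythagorean theorem of $M_\kappa$, and it shows that $\{x\}\cup[y,z]$ embeds isometrically in $M_\kappa$. This gives the required distances from $x$. By first variation, it also shows that $A_y(x,z)$ equals its comparison angle.

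For $x'\in[y,x]\setminus\{y\}$, the side $[y,z]$ is still a longest side of the triangle $x',y,z$, and the angle at $y$ is unchanged. So this triangle has the same comparison angle at $y$, and $d(z,x')$ has its model value. The distances from $y$ to $[x,z]$ are treated in the same way. Thus $U$ is $\kappa$-flat.

The convex hull of three inner points consists of inner points. By Theorem 3.2 and Lemma 4.1, each of its points has a $\kappa$-flat neighbourhood in it. By Lemma 2.4, the hull is $\kappa$-flat. Inner points are dense, so $X$ is $\kappa$-flat, and we may regard it as a convex subset of $M_\kappa$.

It remains to prove that $e=\rho-\lambda\ell_\kappa\circ d$ vanishes. Since $X$ has no cut point, any two of its points lie in a nondegenerate solid plane triangle contained in $X$. By continuity, it suffices to work in the relative interior $\Delta$ of such a triangle. By Theorem 3.2, each $y_0\in\Delta$ is the centre of an open disc $N\subset\Delta$ with $e=0$ on $N\times N$.

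Fix $z\in\Delta$, and suppose that $y_0\ne z$. If $x,y\in N$ and $A_x(y,z)=\pi/2$, then (2.3) and (4.1) give
$$e(z,y)=e(z,x)+e(x,y)=e(z,x).$$
Thus $e(z,\cdot)$ is constant on the part in $N$ of any line tangent, at a point of $N$, to a circle centred at $z$. Choose such a circle, of radius slightly less than $d(z,y_0)$, and an arc $J\subset N$ of it whose tangents cover a neighbourhood of $y_0$. Tangents at nearby points of $J$ meet in $N$. Hence $e(z,\cdot)$ is constant on $J$, and therefore near $y_0$.

So $e(z,\cdot)$ is locally constant on $\Delta\setminus\{z\}$. It vanishes near $z$, and hence on all of $\Delta$. □

We arrive at the classification.

**Theorem 4.3.** *For a Hadamard space $X$, the following are equivalent:*

- (a) *there is a continuous mapping $\Phi$ from $X$ into a real Hilbert space such that, for all $x,y\in X$,*
$$H(x,y)=\{z\in X\mid\langle\Phi y-\Phi x,\Phi z-\Phi x\rangle\le0\};$$
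- (b) *$X$ has a Pythagorean kernel;*
- (c) *each block $B$ is isometric to a convex subset of some $M_{\kappa_B}$ with $\kappa_B\le0$, and $g_x(y,z)\ge0$ whenever $x,y,z\in B$ and $x$ is a cut point of $X$.*

*In that case, every Pythagorean kernel is a positive multiple of $\ell_{\kappa_B}\circ d$ on each block $B$.*

*Proof.* If (a) holds, then $\|\Phi x-\Phi y\|^2$ is a Pythagorean kernel, which gives (b).

Assume (b). Lemma 4.2, applied to each block, gives the first part of (c) and the last assertion. Let $x\in B$ be a cut point of $X$, and let $y,z\in B\setminus\{x\}$. Choose $u$ in a component of $X\setminus\{x\}$ that does not contain $B\setminus\{x\}$. For $u'\in[x,u]\setminus\{x\}$, both $[u',y]$ and $[u',z]$ pass through $x$. Thus $g_{u'}(y,z)>0$, and so $G_{u'}(y,z)>0$. Letting $u'\to x$, we get $G_x(y,z)\ge0$. By (2.3), this means $g_x(y,z)\ge0$.

Assume (c). We construct $\Phi$ from one mapping for each block and one for the remaining part of $X$.

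For each block $B$, there is a Hilbert space valued mapping $\Phi_B$ on $X$ with
$$\|\Phi_Bx-\Phi_By\|^2=\ell_{\kappa_B}(d(P_Bx,P_By)).$$
This is clear if $\kappa_B=0$. For curvature $-1$, compose $P_B$ with the mapping $v\mapsto\bigoplus_{n\ge1}n^{-1/2}v^{\otimes n}$ on the Klein ball. Its squared distances are
$$\log\frac{(1-\langle v,w\rangle)^2}{(1-\|v\|^2)(1-\|w\|^2)}=2\log\cosh d(v,w);$$
compare [7]. Other negative curvatures follow by rescaling.

Next put
$$\tau(x,y)=d(x,y)-\sum_Bd(P_Bx,P_By).$$
By Lemma 2.2, this is the measure of what remains of $[x,y]$ after its nondegenerate intersections with blocks are removed. Hence $\tau$ is nonnegative, is additive along segments, and vanishes on each block. Write $[x,y]\cap[x,z]=[x,x']$. Then
$$\tau(x,y)+\tau(x,z)-\tau(y,z)=2\tau(x,x').\tag{4.4}$$
This is immediate if $x'\in[y,z]$, and otherwise it follows from Lemma 2.2(2) applied at $x'$.

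Fix $o\in X$, and put $K(y,z)=\tau(o,o')$, where $[o,y]\cap[o,z]=[o,o']$. For each $t\ge0$, the relation $K(y,z)>t$ is symmetric and transitive, so its indicator function is a positive semidefinite kernel. Integrating over $t$ shows that $K$ is positive semidefinite. By (4.4), there is thus a Hilbert space valued mapping $\Phi_0$ with $\|\Phi_0x-\Phi_0y\|^2=\tau(x,y)$.

Define
$$\Phi x=\Phi_0x\oplus\bigoplus_B(\Phi_Bx-\Phi_Bo).$$
Since $\|\Phi x-\Phi y\|^2\le d(x,y)+d(x,y)^2$, this mapping is well defined and continuous. Let $y,z\ne x$, and let $x'$ be as above. Then
$$2\langle\Phi y-\Phi x,\Phi z-\Phi x\rangle=2\tau(x,x')+\sum_BG_B,\tag{4.5}$$
where, by (2.3), $G_B$ has the sign of $g_{P_Bx}(P_By,P_Bz)$. Lemma 2.2(3) gives the following information.

- We have $G_B=0$ unless both $[x,y]$ and $[x,z]$ meet $B$ in nondegenerate segments. Both of these then start at $P_Bx$.
- If they do and $x\in B$, then $G_B$ has the sign of $g_x(y,z)$.
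- If $x\notin B$, then $P_Bx$ is a cut point of $X$, so $G_B\ge0$ by (c).

Suppose that $x'\ne x$. Then $g_x(y,z)>0$, and all terms of (4.5) are nonnegative. Either $\tau(x,x')>0$, or $[x,x']$ meets some block $B$ in a nondegenerate segment, in which case $G_B>0$. So (4.5) is positive.

Suppose that $x'=x$. Then only a block containing initial parts of both $[x,y]$ and $[x,z]$ can contribute, and there is at most one such block. If there is one, (4.5) has the sign of $g_x(y,z)$. If there is none, (4.5) is zero, and $x\in[y,z]$ by Lemma 2.2(2), so $g_x(y,z)<0$. This proves (a). □

**Corollary 4.4.** *Suppose that every nondegenerate segment of $X$ extends to a line. Then the conditions of Theorem 4.3 hold if and only if $X$ is an $\mathbb R$-tree, a Hilbert space or a real hyperbolic space.*

*Proof.* These spaces satisfy (c). Conversely, assume (c). If there is no block, Lemma 2.2(2) shows that all triangles are tripods, so $X$ is an $\mathbb R$-tree.

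Otherwise, let $B\subset M_\kappa$ be a block, and let $\Pi$ be a plane spanned by three noncollinear points of $B$. Suppose that $\Pi\not\subset B$. Then $B\cap\Pi$ has a boundary point $q$ with a unique supporting line, and $B$ has an obtuse angle at $q$. A segment from the interior of $B\cap\Pi$ to $q$ extends in $X$, but not in $B$. By Lemma 2.2(3), $q$ is a cut point of $X$, contrary to (c).

Hence $B$ contains every such plane, and is itself a Hilbert or hyperbolic space. By (c) it contains no cut point of $X$, so $X=B$ by Lemma 2.2(3). □

**Corollary 4.5.** *Let $X$ and $Y$ be real hyperbolic spaces of curvature $-1$, with $\dim X\ge2$. A continuous mapping $F\colon X\to Y$ satisfies $F^{-1}(H(Fx,Fy))=H(x,y)$ for all $x,y$ if and only if, for some $\lambda>0$ and all $x,y$,*
$$\cosh d(Fx,Fy)=(\cosh d(x,y))^\lambda .$$

*Proof.* By (2.3), the first condition says that $\ell_{-1}(d(Fx,Fy))$ is a Pythagorean kernel. Apply Lemma 4.2 in one direction and (2.3) in the other. □

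Monod and Py [11] constructed such mappings of the infinite-dimensional hyperbolic space for every $\lambda\in\,]0,1]$, as equivariant embeddings for representations of its isometry group. Corollary 4.5 recovers their distance formula from half-spaces alone, without a group action.
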